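\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\ind{\mathbf{1}}
\def\KL{\mathrm{KL}}
\def\Reg{\mathrm{Reg}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}

\title{Agnostic Feature-based Dynamic Pricing with Linear Policies:\\
Minimax Regret vs Polynomial-Time Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
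A seller sees a feature vector, posts a price, and learns only whether the item sold. In the ``linear policy'' problem of Xu and Wang (2022), nothing is assumed about valuations, and the seller competes with the best linear pricing rule. Features and parameters lie in the unit ball of $\R^d$. We determine both the statistical and the computational difficulty of this problem. First, the minimax regret is
$\Theta\big(T^{2/3}(d\log(1+T^{2/5}/d))^{1/3}\big)$
for all $d\ge2$ and $T\ge1$, up to absolute constants. In particular, the dimension-free rate is $T^{4/5}$. The lower bound uses adaptive valuations, and it persists for i.i.d.\ data up to a factor $(\log T)^{2/3}$. Second, we give a polynomial-time algorithm with regret $O(T/\log T)$ in every dimension. This rate is optimal for polynomial time if continuous learning with errors is exponentially hard. Under the standard noisy parity assumption, no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1-\delta}$. Both hardness results hold even when the data are i.i.d., demand is Lipschitz, and a linear rule is exactly optimal.
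\end{abstract}

\section{INTRODUCTION}

A seller who does not know what customers will pay has to find out by posting prices. With a single product, the cost of this learning is well understood \citep{kl03}. With many different products, the seller has to generalize from one sale to the next through their features.

\fbox{\parbox{0.97\textwidth}{Contextual pricing. In round $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Nature chooses a feature $x_t\in\R^d$ and a valuation $y_t\in\R$, and shows $x_t$ to the seller.
\item The seller posts a price $v_t\in[0,1]$.
\item The seller observes $\ind_t:=\ind(v_t\le y_t)$ and earns $v_t\ind_t$.
\end{enumerate}}}

\citet{xw22} proposed two ways to study this protocol under weak assumptions.
\begin{itemize}
\item[(a)] \textbf{Linear Policy (LP).} Valuations are arbitrary, and the benchmark is the best rule $x\mapsto x^\top\beta$.
\item[(b)] \textbf{Linear Valuation (LV).} Valuations are linear in $x_t$ plus i.i.d.\ noise of unknown law, and the benchmark is the best price.
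\end{itemize}
Later work has concentrated on LV, which now has efficient algorithms with regret $\tilde O(T^{2/3})$ in $T$ \citep{tullii24,xw26}. We study LP, the model that requires no belief about customers. Two basic questions about it remain.

The first is how regret depends on the dimension. Xu and Wang assume $\|x_t\|_2=O(1)$ and $\|\beta\|_2\le1$, and prove an $\tilde O(d^{1/3}T^{2/3})$ upper bound. They also state a matching lower bound, obtained by placing an independent one-product problem on each coordinate. Every optimal price in that construction exceeds $1/2$, so its comparator has norm at least $\sqrt d/2$. It therefore does not establish any growth with $d$ on the unit ball, which has no room for $d$ independent prices of constant range.

The second question is whether LP can be solved efficiently. Their algorithm enumerates exponentially many policies. To our knowledge, no polynomial-time algorithm with sublinear regret was known, and there was no hardness result for sellers who may post arbitrary prices.

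\begin{table}[t]
\centering
\caption{Regret bounds for LP on the unit ball. The rate $\Phi$ is defined in \eqref{eq:rate}.}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
 & Earlier work & This work\\ \hline
Upper bound & $\tilde O(d^{1/3}T^{2/3})$ \citep{xw22} & $O(\Phi(d,T))$\\ \hline
Lower bound & $\Omega(T^{2/3})$ \citep{kl03} & $\Omega(\Phi(d,T))$\\ \hline
Polynomial time, upper & none & $O(T/\log T)$\\ \hline
Polynomial time, lower & only the statistical bound & $\Omega(T/\log T)$, conditional\\ \hline
\end{tabular}
\end{table}

\textbf{Summary of Results.} Let
\begin{equation}\label{eq:rate}
\Phi(d,T):=T^{2/3}\Big(d\log\big(1+T^{2/5}/d\big)\Big)^{1/3}.
\end{equation}
This is of order $(d\log T)^{1/3}T^{2/3}$ for $d\le T^{0.39}$, and of order $T^{4/5}$ for $d\ge T^{2/5}$.
\begin{enumerate}
\item The minimax regret against adaptive environments is $\Theta(\Phi(d,T))$ for all $d\ge2$ and $T\ge 1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For oblivious and i.i.d.\ environments it is the same up to a factor $(\log T)^{2/3}$ (Theorem~\ref{thm:iid}). In the range $T\ge d^4$ that Xu and Wang consider, this proves their stated rate under their norm constraint.
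\item A polynomial-time algorithm has regret $O(T/\log T)$, independently of $d$ (Theorem~\ref{thm:kernel}).
\item Under Assumption~\ref{as:clwe}, every polynomial-time algorithm has regret $\Omega(T/\log T)$ for infinitely many $T$ (Theorem~\ref{thm:hard}). This happens already at $d=O(\log T)$, where the minimax regret is $\tilde O(T^{2/3})$.
\end{enumerate}
Thus, in high dimension, average regret $\eps$ takes $\Theta(\eps^{-5})$ customers. Under Assumption~\ref{as:clwe} it takes $2^{\Theta(1/\eps)}$ computation, up to a factor polynomial in $d$.

\textbf{Technical Novelty.} Both algorithms use one reduction from pricing to online linear optimization (Lemma~\ref{lem:menu}). Revenue is discontinuous in the price, and the usual protection is to mark the price down. After Gaussian or polynomial smoothing of a policy, a safe markdown costs a logarithmic factor. We instead bound the \emph{distribution function} of the price from above. The reduction converts any vector, even one that is not monotone or positive, into a random price with a linear surrogate for its revenue.

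The main statistical contribution is the lower bound. It splits $\beta$ into a \emph{mask} and a \emph{secret}. The demand curve has a small bump at $x^\top\beta$, from which we subtract its posterior mean given the mask. The seller then learns exactly nothing about the mask. Without the mask the seller rarely hits the bump, and so learns the secret slowly. The cost of searching over prices is thereby multiplied by the full entropy of the unit ball.

\section{RELATED WORKS}

\paragraph{Non-Contextual Dynamic Pricing.}
\citet{kl03} showed that one product with arbitrary valuations has regret $\tilde\Theta(T^{2/3})$. Their $\Omega(T^{2/3})$ bound uses i.i.d.\ valuations whose revenue curve is flat except for one bump. All our hard instances also perturb a flat revenue curve.

\paragraph{Contextual Dynamic Pricing.}
Most results model the valuation, as in \citet{cohen20} and \citet{jn19}. For LV with unknown Lipschitz noise, \citet{tullii24} obtain $\tilde O((dT)^{2/3})$, and \citet{gong24} obtain $\tilde O(d^{1/3}T^{2/3})$ with i.i.d.\ features. \citet{xw26} allow arbitrary bounded noise when features are i.i.d.\ and well conditioned. These results do not apply to LP, for which the closest work is \citet{xw22}.

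\paragraph{Bandits.}
EXP4 \citep{auer02} run on a standard sequential cover of the unit ball already gives $\tilde O(T^{4/5})$. Theorem~\ref{thm:upper} removes the logarithms, and the lower bounds show that the exponent is correct. This was not evident, since chaining improves on single-scale covers under richer auction feedback \citep{cggg17}. Comparing with a Gaussian centered at $\beta$ is a known device \citep{lst02,kn04}. Hiding a good expert inside a hidden group of experts is the basis of the lower bounds of \citet{ito24} and \citet{cim25} for bandits with expert advice, and our mask plays the role of that group. Given an optimization oracle and sampling access to i.i.d.\ features, \citet{bh26} nearly match EXP4 in polynomial time. Theorem~\ref{thm:hard} indicates that for linear pricing such an oracle can be neither implemented nor bypassed.

\paragraph{Computational Learning.}
For fitting reserve prices offline, \citet{mm14} rule out consistent convex surrogates of the price, and \citet{hlem20} show that finding the best linear rule is hard. Neither result restricts a seller who posts nonlinear prices. Our kernel is the one \citet{sss11} used to learn halfspaces agnostically. Our hardness proof adapts to pricing the use of noisy parities by \citet{kkms08} and of periodic functions by \citet{szb21}.

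\section{PRELIMINARIES}

\paragraph{Symbols and Notations.}
Write $r(v,y):=v\ind(v\le y)$. Norms are Euclidean and logarithms are natural. The letters $c,C,C_1,\dots$ denote positive absolute constants. Put $\rho:=T^{2/5}/d$ and $\eps_*:=\Phi(d,T)/T$. Then $1/(d\eps_*^2)=\rho\,(\rho/\log(1+\rho))^{2/3}$. Since $\rho/(1+\rho)\le\log(1+\rho)\le\rho$, we have
\begin{equation}\label{eq:eps}
\eps_*^3T=d\log(1+\rho),\qquad \eps_*\le T^{-1/5},\qquad \rho\le\frac1{d\eps_*^2}\le\rho(1+\rho)^{2/3}.
\end{equation}

\paragraph{Regret Definitions.}
An \emph{adaptive} environment draws $(x_t,y_t)$ from a law that may depend on the history $\cH_{t-1}=(x_s,v_s,\ind_s)_{s<t}$. An \emph{oblivious} environment fixes the whole sequence in advance. An \emph{i.i.d.}\ environment draws the pairs independently from one law.

\begin{definition}[Minimax regret]
The regret against $\beta$ is
\[
\Reg(\beta):=\E\sum_{t=1}^T\big[r(x_t^\top\beta,y_t)-r(v_t,y_t)\big].
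\]
Let $R(d,T)$ be the infimum over algorithms of its supremum over adaptive environments and $\beta$. Define $R_{\rm obl}(d,T)$ and $R_{\rm iid}(d,T)$ in the same way.
\end{definition}

We have $R_{\rm iid}\le R_{\rm obl}\le R$. In an oblivious environment, $\beta$ can be taken to be the best rule in hindsight, so our upper bounds cover the regret of \citet{xw22}.

\paragraph{Summary of Assumptions.}
The only standing assumption is their normalization, with the feature bound scaled to one.

\begin{assumption}[Unit ball]\label{as:ball}
$x_t,\beta\in\R^d_+$, $\|x_t\|\le1$ and $\|\beta\|\le1$.
\end{assumption}

The next two assumptions are used only in Theorem~\ref{thm:hard}. Each concerns a testing problem with access to independent samples. To \emph{solve} it is to answer correctly with probability at least $2/3$ in both cases, for all large $n$.

\begin{assumption}[Learning parity with noise, LPN]\label{as:lpn}
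A sample is $(z,w)$ with $z$ uniform on $\{0,1\}^n$. In the null case $w$ is an independent uniform bit. In the planted case $w=z^\top s\bmod 2$, flipped with probability $1/4$, for a hidden uniform $s\in\{0,1\}^n$. No polynomial-time algorithm solves this problem.
\end{assumption}

\begin{assumption}[Continuous learning with errors, CLWE]\label{as:clwe}
A sample is $(z,w)$ with $z\sim\cN(0,I_n/2\pi)$. In the null case $w$ is independent and uniform on $\R/\Z$. In the planted case $w=2\sqrt n\,z^\top s+\cN(0,1/8\pi)\bmod 1$, for a hidden uniform unit vector $s$. For some $c_0\in(0,1]$, no algorithm solves this problem in time $O(2^{c_0n})$.
\end{assumption}

The best known algorithm for LPN takes time $2^{O(n/\log n)}$ \citep{bkw03}. CLWE was introduced by \citet{brst21}. For these parameters they give a polynomial-time quantum reduction to it from worst-case lattice problems with polynomial approximation factors, whose best known algorithms take exponential time.

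\section{ALGORITHM}

Fix an integer $K\ge1$, and index vectors in $\R^K$ by $i=0,\dots,K-1$. For $y\in\R$, let $j(y)$ be $\lfloor Ky\rfloor$ clipped to $\{0,\dots,K-1\}$. Suppose that the price $l/K$ is posted with probability $p_l$, and let $F_i=\sum_{l\le i}p_l$. Summation by parts gives the expected revenue when $j(y)=i$:
\begin{equation}\label{eq:abel}
\sum_{l\le i}p_l\,\frac lK=\frac1K\Big(iF_i-\sum_{l<i}F_l\Big).
\end{equation}
Raising the entries of $F$ lowers the right side by at most their average increase. This suggests the following way to approximate a price.

\begin{definition}[Majorant]
A vector $V\in\R^K$ is a \emph{majorant} of $u\in[0,1]$ if $V_i\ge\ind(j(u)\le i)$ for all $i$. Its \emph{excess} is $\sum_i\big(V_i-\ind(j(u)\le i)\big)$.
\end{definition}

The subroutine below takes any vector $U$ as a guess for a majorant. It posts a price and returns an affine function $\hat G:\R^K\to\R$.

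\fbox{\parbox{0.97\textwidth}{Menu$(U)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $\bar U_l$ be $\lceil KU_l\rceil/K$ clipped to $[0,1]$. Set $F_i=\min_{l\ge i}\bar U_l$, $F_{-1}=0$ and $p_i=F_i-F_{i-1}$.
\item For each $i$, let $\tau=\tau(i)$ be the largest index with $F_\tau=F_i$. Define
\[
G_i(V)=\frac1K\Big(\tau\,\tilde V_i-\sum_{l<\tau:\ F_l>0}V_l\Big),\qquad
\tilde V_i=\begin{cases}V_\tau&\text{if }F_i<1,\\ 1&\text{if }F_i=1.\end{cases}
\]
\item Post $i/K$ with probability $p_i$. With the remaining probability post $1$.
\item If a price $i/K$ with $1\le i\le K-1$ was posted and sold, return $\hat G=G_0+(G_i-G_{i-1})/p_i$. Otherwise return $\hat G=G_0$.
\end{enumerate}}}

Every nonzero $p_i$ is at least $1/K$, and $G_i=G_{i-1}$ whenever $i\ge1$ and $p_i=0$. For this reason no separate exploration is needed.

\subsection{Gaussian-Menu for Optimal Regret}

Let $h_1(s):=\ind(s\ge0)+2\cdot\ind(0\le s\le1)$. In round $t$, each $w\in\R^d$ proposes the vector $V_t^w$ with entries $h_1(i+1-Kx_t^\top w)$. The second term of $h_1$ compensates for the mass that Gaussian smoothing moves above the comparator's price.

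\begin{algorithm}[H]
\caption{Gaussian-Menu}
\begin{algorithmic}
\STATE Set $K=\lceil1/\eps_*\rceil$, $\eta=1/(14K^2)$ and $Q_1=\cN(0,(K^{-2}+d^{-1})I_d)$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe $x_t$ and compute $U_t=\E_{w\sim Q_t}V_t^w$.
\STATE Run Menu$(U_t)$ and receive $\hat G_t$.
\STATE Update $Q_{t+1}(dw)\propto\exp(\eta\hat G_t(V_t^w))\,Q_t(dw)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Kernel-Menu for Polynomial Time}

\begin{algorithm}[H]
\caption{Kernel-Menu}
\begin{algorithmic}
\STATE Set $K=\lceil(\log T)/100\rceil$ and $\eta=1/\lceil\sqrt T\rceil$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Observe $x_t$ and compute $U_t=\eta\sum_{s<t}\nabla\hat G_s\,/\,(1-x_s^\top x_t/2)$.
\STATE Run Menu$(U_t)$, receive $\hat G_t$, and store $x_t$ and the gradient $\nabla\hat G_t\in\R^K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Efficiency.}
Gaussian-Menu integrates over $\R^d$ and is not efficient. Kernel-Menu uses $O(T^2(d+\log T))$ arithmetic operations in total. The entries of each $\nabla\hat G_s$ are ratios of integers of size $O(K^2)$, so on rational features its bit complexity is polynomial too.

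\section{REGRET ANALYSIS}

\subsection{Upper Bounds}

\begin{lemma}[Reduction to linear optimization]\label{lem:menu}
Fix $U\in\R^K$ and $y\in\R$, and let $V$ be a majorant of $u\in[0,1]$ with excess at most $\Delta$. The price $v$ and the function $\hat G$ produced by Menu$(U)$ satisfy
\[
r(u,y)-\E\,r(v,y)\le\E\big[\hat G(V)-\hat G(U)\big]+\frac{\Delta+2}{K}.
\]
\end{lemma}

\begin{proof}
Let $i=j(y)$ and $\tau=\tau(i)$. For $1\le l\le K-1$, the price $l/K$ sells exactly when $l\le i$. Since $G_l=G_{l-1}$ when $p_l=0$, we get $\E\hat G=G_0+\sum_{l=1}^i(G_l-G_{l-1})=G_i$.

We first bound $G_i(U)$ from above. Maximality of $\tau$ gives $\bar U_\tau=F_\tau$. If $F_\tau<1$, this implies $U_\tau\le F_\tau$. So $\tilde U_i\le F_\tau$ in both cases. Also, if $F_l>0$ then $\bar U_l\ge F_l$ implies $U_l\ge F_l-1/K$. By \eqref{eq:abel}, and because $p_l=0$ for $i<l\le\tau$,
\[
G_i(U)\le\frac1K\Big(\tau F_\tau-\sum_{l<\tau}F_l\Big)+\frac1K=\sum_{l\le i}p_l\frac lK+\frac1K\le\E\,r(v,y)+\frac1K.
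\]
Next we bound $G_i(V)$ from below. Put $E_l=\ind(j(u)\le l)$. We have $\tilde V_i\ge E_\tau$ and $V_l\ge E_l\ge0$. Applying \eqref{eq:abel} to a point mass at $j(u)$, and using $\tau\ge j(y)$,
\[
G_i(V)\ge\frac1K\Big(\tau E_\tau-\sum_{l<\tau}E_l\Big)-\frac\Delta K=\frac{j(u)}K\ind(j(u)\le\tau)-\frac\Delta K\ge r(u,y)-\frac{\Delta+1}K.
\]
Subtracting the two bounds proves the lemma.
\end{proof}

In round $t$ we apply the lemma conditionally on $(\cH_{t-1},x_t,y_t)$, so it covers adaptive environments.

\begin{theorem}[Regret of Gaussian-Menu]\label{thm:upper}
For all $d,T\ge1$, every adaptive environment and every $\beta$, Gaussian-Menu has $\Reg(\beta)\le C\,\Phi(d,T)$.
\end{theorem}

\begin{proof}
Let $Q=\cN(\beta,K^{-2}I_d)$. The formula for the divergence between Gaussians and $\|\beta\|\le1$ give $\KL(Q\|Q_1)\le\frac d2\log(1+K^2/d)$.

We claim that $V_t:=\E_{w\sim Q}V_t^w$ is a majorant of $u=x_t^\top\beta$ with excess at most $6$. Its $i$th entry is $\E h_1(s-\sigma Z)\ge0$, where $s=i+1-Ku$, $\sigma=\|x_t\|\le1$ and $Z\sim\cN(0,1)$. If $j(u)\le i$, then $s\ge0$, and the entry is at least $1$ provided that
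\[
\P(\sigma Z>s)\le2\,\P(s-1\le\sigma Z\le s).
\]
This is clear for $\sigma=0$. For $\sigma>0$, note that $\P(Z>q-1)/\P(Z>q)$ is increasing in $q$ by log-concavity, and exceeds $3/2$ at $q=0$. Taking $q=s/\sigma$ and using $1/\sigma\ge1$ gives the inequality. As for the excess, the first term of $h_1$ is nonzero for at most $|Z|+1$ indices $i<j(u)$, and the second term contributes at most $4$ in total. This proves the claim.

Let $Y_t(w)=\hat G_t(V_t^w)$. For $V=V_t^w$, the sequence $\tilde V_i$ takes the values $0$, then $3$, then $1$, possibly skipping some. Its total variation is thus at most $5$. Since $\tau(i)/K$ is nondecreasing in $[0,1]$,
\[
|G_0(V)|\le3,\qquad\sum_{i\ge1}|G_i(V)-G_{i-1}(V)|\le5+3+3=11.
\]
Every nonzero $p_i$ is at least $1/K$. Hence $|Y_t(w)|\le14K$, and the conditional second moment of $Y_t(w)$ is at most $18+242K\le260K$.

We now use the usual analysis of exponential weights. The variational formula for $\KL$ and the inequality $e^z\le1+z+z^2$ for $z\le1$ give
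\[
\eta\sum_t\E_QY_t-\KL(Q\|Q_1)\le\log\E_{Q_1}e^{\eta\sum_tY_t}=\sum_t\log\E_{Q_t}e^{\eta Y_t}\le\sum_t\big(\eta\E_{Q_t}Y_t+\eta^2\E_{Q_t}Y_t^2\big).
\]
Since $\hat G_t$ is affine, $\E_QY_t=\hat G_t(V_t)$ and $\E_{Q_t}Y_t=\hat G_t(U_t)$. Lemma~\ref{lem:menu} yields
\[
\Reg(\beta)\le\frac{8T}K+260\eta KT+\frac{\KL(Q\|Q_1)}\eta\le\frac{27T}K+7K^2d\log(1+K^2/d).
\]
Finally $1/\eps_*\le K\le2/\eps_*$. So \eqref{eq:eps} gives $d\log(1+K^2/d)\le\frac{20}3d\log(1+\rho)=\frac{20}3\eps_*^3T$, and both terms are $O(\eps_*T)$.
\end{proof}

\begin{theorem}[Regret of Kernel-Menu]\label{thm:kernel}
For all $d\ge1$, $T\ge2$, every adaptive environment and every $\beta$, Kernel-Menu has $\Reg(\beta)\le C\,T/\log T$.
\end{theorem}

\begin{proof}
We use Beurling's majorant of the step function \citep[Lemma~5]{vaaler85}. It is an entire function $h_2$ of exponential type $2\pi$, real on $\R$, with
\[
0\le h_2(s)-\ind(s\ge0)\le\Big(\frac{\sin\pi s}{\pi s}\Big)^2\qquad(s\in\R).
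\]
(In Vaaler's notation, $h_2=(1+B)/2$.) An entire function of type $2\pi$ that is bounded by $2$ on $\R$ satisfies $|h_2(\zeta)|\le2e^{2\pi|\mathrm{Im}\,\zeta|}$ for all complex $\zeta$ \citep[Theorem~6.2.4]{boas54}.

Let $V_t$ have entries $h_2(i+1-Kx_t^\top\beta)$. It is a majorant of $x_t^\top\beta$ with excess at most $2$. Indeed, the step contributes at most $1$, and the integer translates of $(\sin\pi s/\pi s)^2$ sum to $1$.

Write $h_2(i+1-K\zeta)=\sum_{n\ge0}a_{i,n}\zeta^n$. Cauchy's estimate on $|\zeta|=2$ gives $|a_{i,n}|\le2e^{4\pi K}2^{-n}$. Define
\[
\psi(x)=\big(2^{-n/2}x^{\otimes n}\big)_{n\ge0},\qquad W_i^*=\big(2^{n/2}a_{i,n}\beta^{\otimes n}\big)_{n\ge0}.
\]
Then $V_{t,i}=\langle W_i^*,\psi(x_t)\rangle$ and $\|W^*\|^2:=\sum_i\|W_i^*\|^2\le8Ke^{8\pi K}$.

Since $\langle\psi(x),\psi(x')\rangle=1/(1-x^\top x'/2)$, the algorithm computes $U_{t,i}=\langle W_{t,i},\psi(x_t)\rangle$, where
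\[
W_1=0,\qquad W_{t+1}=W_t+\eta\Gamma_t,\qquad\Gamma_t=\nabla\hat G_t\otimes\psi(x_t).
\]
Each $\nabla G_i$ has norm at most $2$, so $\|\nabla\hat G_t\|\le6K$ and $\|\Gamma_t\|^2\le72K^2$. Expanding $\|W_{t+1}-W^*\|^2$ and telescoping gives
\[
\sum_t\big[\hat G_t(V_t)-\hat G_t(U_t)\big]=\sum_t\langle\Gamma_t,W^*-W_t\rangle\le\frac{4Ke^{8\pi K}}\eta+36\eta K^2T.
\]
The right side is $O(T^{0.76})$, because $8\pi/100<0.26$. Lemma~\ref{lem:menu} adds $4T/K=O(T/\log T)$.
\end{proof}

\subsection{Lower Bounds}

Call $g:[0,1]\to[-\frac12,\frac12]$ \emph{admissible} if it is $\frac12$-Lipschitz and vanishes on $[0,\frac18]$. Define
\[
D_g(v)=1\quad(v\le\tfrac1{16}),\qquad D_g(v)=\frac{1+g(v)}{16v}\quad(\tfrac1{16}\le v\le1).
\]
This function is $16$-Lipschitz, and it is nonincreasing because $vg'(v)\le1+g(v)$. So it is a demand curve: some valuation has $\P(y\ge v)=D_g(v)$ on $[0,1]$. The expected revenue at $v$ is at most $(1+g(v))/16$, with equality for $v\ge\frac1{16}$. The map $g\mapsto D_g$ is affine.

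At price $v$, the likelihood ratio of the outcome $\ind_t$ under $D_g$ against $D_0$ is
\begin{equation}\label{eq:lr}
1+g(v)\xi_t,\qquad\text{where }\xi_t=\frac{\ind_t-D_0(v)}{1-D_0(v)}\text{ if }v\ge\tfrac18,\text{ and }\xi_t=0\text{ otherwise.}
\end{equation}
Under $D_0$ we have $\E\xi_t=0$ and $|\xi_t|\le1$. Hence the $\chi^2$-divergence of one outcome, and therefore its KL divergence, is at most $g(v)^2$. We write $\P_0$ for the law of the interaction when demand is always $D_0$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For all $d\ge2$ and $T\ge1$, $R(d,T)\ge c\,\Phi(d,T)$. This holds even with i.i.d.\ features and $16$-Lipschitz demand curves.
\end{theorem}

\begin{proof}
We may assume $d\le2T^{2/5}$. Otherwise we use only $d'=\lfloor2T^{2/5}\rfloor$ coordinates, and $\Phi(d',T)\ge cT^{4/5}\ge c\,\Phi(d,T)$. Let $\eps=c_1\eps_*$, where $c_1\le1/100$ is a constant chosen in Step~5.

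\emph{Step 1: the prior.} The features are i.i.d.\ with independent coordinates. The first two are uniform on $[\frac12,\frac58]$. The other $m=d-2$ are uniform on $[0,1/(4\sqrt m)]$. The parameter $\beta=\beta(a,b)$ is built from an independent mask $a$ and secret $b$.
\begin{itemize}
\item If $d\ge3$, then $a$ is uniform on $[\frac14,\frac12]^2$, $b$ is uniform on $[0,1/(2\sqrt m)]^m$, and $\beta=(a,b)$.
\item If $d=2$, then $a$ is uniform on $\sqrt\eps\,\Z^2\cap[\frac14,\frac12]^2$, $b$ is uniform on $[0,\sqrt\eps/4]^2$, and $\beta=a+b$.
\end{itemize}
Assumption~\ref{as:ball} holds, and always $x^\top\beta\in[\frac14,\frac34]$. Let $\kappa(\beta,\beta')=\P_x(|x^\top(\beta-\beta')|\le2\eps)$. We need two properties of this prior:
\begin{align}
&\E_{a,a'}\sup_{b,b'}\kappa\big(\beta(a,b),\beta(a',b')\big)\le C_1\eps&&\text{for independent masks }a,a',\label{eq:mask}\\
&\P_b\big[\kappa\big(\beta(a,b),\beta(a,b')\big)>\tfrac18\big]\le(C_2d\eps^2)^{d/6}&&\text{for all fixed }a,b'.\label{eq:secret}
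\end{align}
A sum of independent uniform variables on intervals of lengths $\ell_i$ has density at most $\sqrt2/\|\ell\|$ \citep{ball86}. Hence $\kappa(\beta,\beta')\le6\eps/\|\ell\|$, where $\ell_i=|\beta_i-\beta_i'|/8$ for $i\le2$ and $\ell_i=|\beta_i-\beta'_i|/(4\sqrt m)$ for $i\ge3$.

For $d\ge3$, \eqref{eq:mask} follows because $\E\|a-a'\|^{-1}$ is finite in the plane. The event in \eqref{eq:secret} forces $\|b-b'\|\le192\eps\sqrt m$. A ball of radius $q$ in $\R^m$ has volume at most $(2\pi eq^2/m)^{m/2}$, so this event has probability at most $\min\{1,(C_2m\eps^2)^{m/2}\}$. As $m\ge d/3$, \eqref{eq:secret} follows.

For $d=2$ there are $\Theta(1/\eps)$ masks, so $\P(a=a')=O(\eps)$. If $a\ne a'$, then $\|\beta-\beta'\|\ge\|a-a'\|/2$, and $\E[\|a-a'\|^{-1};a\ne a']=O(1)$. This gives \eqref{eq:mask}. The event in \eqref{eq:secret} forces $\|b-b'\|\le384\eps$, which has probability $O(\eps)$. This gives \eqref{eq:secret}.

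\emph{Step 2: the environment.} Cut the line into cells $[i\eps,(i+1)\eps)$. Let $\varphi_i(v)=(\eps-\mathrm{dist}(v,\text{cell }i))_+$, and let $I_t$ be the cell containing $u_t=x_t^\top\beta$. Define, recursively in $t$,
\begin{align*}
\nu_t(i)&=\P(I_t=i\mid\cH_{t-1},x_t),\\
f_t(v)&=\tfrac14\,\ind\big(\nu_t(I_t)\le4C_1\eps\big)\,\varphi_{I_t}(v),\\
g_t(v)&=f_t(v)-\E[f_t(v)\mid a,\cH_{t-1},x_t].
\end{align*}
The function $g_t$ is admissible, and $y_t$ is drawn with demand $D_{g_t}$. The conditional laws here are obtained by reweighting the prior by the likelihood of the observed outcomes. They are functions of the history and do not depend on the seller's algorithm. So each value of $(a,b)$ defines an adaptive environment. It suffices to bound the prior average of $\Reg(\beta)$ for a deterministic seller.

\emph{Step 3: nothing is learned about the mask.} Given $(a,\cH_{t-1},x_t)$, the mean of $g_t$ is zero, so the probability of a sale is $D_0(v_t)$. Therefore the history has law $\P_0$ conditionally on $a$. In particular it is independent of $a$, and the seller's expected revenue is at most $T/16$.

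\emph{Step 4: little is learned about the secret.} By Step~3, the chain rule and \eqref{eq:lr}, the conditional mutual information satisfies
\[
I(b;\cH_T\mid a)\le\sum_t\E g_t(v_t)^2\le\sum_t\E f_t(v_t)^2\le T\cdot\frac{\eps^2}{16}\cdot3\cdot4C_1\eps\le C_1\eps^3T.
\]
The second inequality bounds a conditional variance by a second moment. For the third, $\varphi_i(v_t)>0$ for at most three cells $i$, and a cell contributes only if $\nu_t(i)\le4C_1\eps$.

\emph{Step 5: the comparator gains.} Fix $t$. Let $\beta'=\beta(a,b')$, where $b'$ is a conditionally independent copy of $b$ given $(a,\cH_{t-1})$. The bump belonging to $\beta'$ vanishes at $u_t$ unless $|x_t^\top(\beta-\beta')|\le2\eps$. Since $x_t$ is independent of $(\beta,\beta',\cH_{t-1})$,
\begin{equation}\label{eq:gain}
\E g_t(u_t)\ge\frac\eps4\Big(\P\big(\nu_t(I_t)\le4C_1\eps\big)-\E\kappa(\beta,\beta')\Big).
\end{equation}

For the first term, let $\beta''$ be a conditionally independent copy of $\beta$ given $\cH_{t-1}$ alone. By Step~3, the masks of $\beta$ and $\beta''$ are independent. The quantity $\E\nu_t(I_t)$ is the probability that $x_t^\top\beta$ and $x_t^\top\beta''$ share a cell, so it is at most $C_1\eps$ by \eqref{eq:mask}. By Markov's inequality, the probability in \eqref{eq:gain} is at least $3/4$.

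For the second term we use Fano's inequality in the form $P(A)\le(\KL(P\|Q)+\log2)/\log(1/Q(A))$. Let $P$ be the law of $(b,a,b')$, and let $Q$ be the product of the laws of $b$ and $(a,b')$. Then $\KL(P\|Q)=I(b;b'\mid a)\le C_1\eps^3T$ by Step~4. By \eqref{eq:secret},
\[
\P\big(\kappa(\beta,\beta')>\tfrac18\big)\le\frac{C_1\eps^3T+\log2}{\frac d6\log\frac1{C_2d\eps^2}}.
\]
By \eqref{eq:eps} and $\rho\ge\frac12$, we have $\eps^3T=c_1^3d\log(1+\rho)$ and $1/(d\eps^2)\ge(1+\rho)/(3c_1^2)$. For a small absolute constant $c_1$, the denominator is at least $\frac d6\log(1+\rho)+8$ and the ratio is at most $1/8$. Hence $\E\kappa(\beta,\beta')\le1/4$.

Now \eqref{eq:gain} gives $\E g_t(u_t)\ge\eps/8$. The comparator earns at least $(1+\eps/8)T/16$, so the average regret is at least $\eps T/128$.
\end{proof}

The centering in Step~2 depends on past prices. An i.i.d.\ environment can imitate it at a small cost.

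\begin{theorem}[Lower bound for i.i.d.\ data]\label{thm:iid}
For all $d\ge1$ and all $T$ larger than an absolute constant,
\[
R_{\rm iid}(d,T)\ge c\,\min\{d^{1/3}T^{2/3},\,T^{4/5}\}\big/(\log T)^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. There the mask selects a window of prices, and the bump is repeated periodically across that window. Different secrets give nearly uncorrelated phases, so the posterior mean of the perturbation is negligible without any centering.

Periodic demand is also the source of computational hardness. Call an environment \emph{benign} if it is i.i.d., its demand given each $x$ is $16$-Lipschitz, and some $\beta$ allowed by Assumption~\ref{as:ball} makes $x^\top\beta$ a revenue-maximizing price for every $x$.

\begin{theorem}[Lower bound for polynomial time]\label{thm:hard}
Let $\mathcal A$ be any pricing algorithm that runs in time polynomial in $d$ and $T$.
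\begin{itemize}
\item[(a)] Under Assumption~\ref{as:lpn}, there is no $\delta>0$ for which $\mathcal A$ has regret $\mathrm{poly}(d)\,T^{1-\delta}$ on all benign environments.
\item[(b)] Under Assumption~\ref{as:clwe}, there is $c_{\mathcal A}>0$ such that, for infinitely many $T$, $\mathcal A$ has regret at least $c_{\mathcal A}T/\log T$ on some benign environment of dimension at most $(\log T)/c_{\mathcal A}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It turns each sample of the testing problem into a customer. Null samples give a flat revenue curve, and planted samples give a ripple with a crest at a linear price. A seller with small regret earns noticeably more in the second case.

\section{DISCUSSION}

\paragraph{Linear Policies vs Linear Valuations.}
The bounds of \citet{xw22} made LP look like the easier of their two problems. Computationally, the order is reversed. With Lipschitz demand, linear \emph{valuations} permit regret $\mathrm{poly}(d)\,\tilde O(T^{2/3})$ in polynomial time \citep{tullii24}. By Theorem~\ref{thm:hard}, linear \emph{optimal prices} do not, unless LPN is easy.

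\paragraph{Non-Linear Policies.}
Lemma~\ref{lem:menu} makes no use of linearity. It applies to any policy class for which one can learn majorants of the prices under linear rewards.

\paragraph{What Remains Open.}
The rate $\Phi$ is exact for adaptive environments. For oblivious and i.i.d.\ environments, our bounds leave a factor of at most $(\log T)^{2/3}$. Theorem~\ref{thm:hard} is conditional, and it does not identify the best polynomial-time rate when $d$ is much smaller than $\log T$. Our hard instances have multimodal revenue curves, so shape constraints might allow better rates.

\section{CONCLUSION}

The linear policy problem on the unit ball has minimax regret $\Theta(\Phi(d,T))$, which grows with the dimension until it reaches $T^{4/5}$. In polynomial time the regret $O(T/\log T)$ is attainable, and it is optimal if CLWE is exponentially hard. One reduction, based on majorizing the distribution function of the price, gives both upper bounds.

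\appendix
\section*{Appendix}

\section{Proof of the Lower Bound for I.I.D. Data: Theorem~\ref{thm:iid}}\label{app:iid}

Let $\ell=\log T$ and $m=\min\{\lfloor(d-1)/2\rfloor,\lfloor(T/\ell)^{2/5}\rfloor\}$. If $m<144\ell$, then $d=O(\ell)$. In that case the claim follows from the $\Omega(T^{2/3})$ bound of \citet{kl03} for i.i.d.\ valuations in $[0,1]$, taking every feature to be the first basis vector. So assume $m\ge144\ell$. We treat the seller's random seed as part of the past.

\paragraph{Features and parameters.}
By the Gilbert--Varshamov bound, there is a set $\cC\subset\{\pm1\}^m$ with pairwise Hamming distances at least $m/4$ and size $M\ge e^{m/8}\ge T^{18}$. Let $z$ be uniform on $[-1,1]^m$. For $a\in[\frac38,\frac58]$ and $b\in\cC$, set
\[
x=\Big(\frac1{\sqrt2},\frac{1+z}{\sqrt{8m}},\frac{1-z}{\sqrt{8m}}\Big),\qquad
\beta=\Big(\sqrt2\,(a-\tfrac18),\frac{1+b}{\sqrt{32m}},\frac{1-b}{\sqrt{32m}}\Big),
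\]
padded with zeros. Assumption~\ref{as:ball} holds, and $u_b:=x^\top\beta=a+z^\top b/(8m)$. Let $\alpha=1/(4\sqrt m)$. The variance of $u_b$ is $1/(192m)$, so $\P(|u_b-a|\le\alpha)\ge11/12$.

Let $\omega=1/(12\sqrt{m\ell})$ and $\delta=T^{-3}$. Take $b\ne b'$ and an integer $k\ne0$, and put $s=\pi k/(2m\omega)$. Then $\min\{s^2,1\}\ge144\ell/m$. Since $|\sin s/s|\le e^{-\min\{s^2,1\}/6}$,
\[
\big|\E_ze^{2\pi\ii k(u_b-u_{b'})/\omega}\big|\le|\sin s/s|^{m/4}\le\delta^2.
\]
Hence, for weights $W_b\ge0$ that do not depend on $z$,
\begin{equation}\label{eq:orth}
\E_z\Big|\sum_bW_be^{2\pi\ii ku_b/\omega}\Big|^2\le\sum_bW_b^2+\delta^2\Big(\sum_bW_b\Big)^2.
\end{equation}

\paragraph{Demand.}
There are at least $\sqrt m/4$ values of $a\in[\frac38,\frac58]$ whose windows $(a-2\alpha,a+2\alpha)$ are disjoint. Fix one whose window receives at most $4T/\sqrt m$ prices in expectation under $\P_0$. Let $n_t$ count the prices in this window up to round $t$. Put $n=\lceil40T/\sqrt m\rceil$ and $\cE=\{n_T<n\}$. Markov's inequality gives $\P_0(\cE)\ge0.9$.

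Let $\chi(v)$ equal $1$ for $|v-a|\le\alpha$, vanish outside the window, and be linear in between. For an integer $N\ge1$, let
\[
\eps=\frac\omega{20N},\qquad P(\theta)=\frac1N\sum_{k=1}^N\cos(2\pi k\theta),\qquad g_b(v)=\eps\,\chi(v)\,P\Big(\frac{v-u_b}\omega\Big).
\]
The Lipschitz constant of $g_b$ is at most $\eps/\alpha+2\pi N\eps/\omega<\frac12$, so $g_b$ is admissible. Let $\P_b$ be the law of the interaction in the i.i.d.\ environment with demand $D_{g_b}$ given $x$.

We choose $N=\lceil\omega/(20\eps_0)\rceil$ with $\eps_0=c_2(m/(T\sqrt\ell))^{1/3}$. Then $\min\{\eps_0/2,\omega/20\}\le\eps\le\eps_0$. For a small constant $c_2$,
\begin{equation}\label{eq:budget}
\frac{\eps^2n}N=\frac{20\eps^3n}\omega\le C\eps_0^3T\sqrt\ell\le\frac m{64}.
\end{equation}
We will show that $\P_b(\cE)\ge0.8$ for some $b$.

\paragraph{Stopped likelihood ratios.}
Work under $\P_0$. Let $\Lambda=M^{1/4}$ and $L_{b,0}=1$. Call $b$ \emph{active} in round $t$ if $n_{t-1}<n$ and $L_{b,t-1}\le\Lambda$. With $\xi_t$ as in \eqref{eq:lr}, set $L_{b,t}=L_{b,t-1}(1+g_b(v_t)\xi_t)$ if $b$ is active, and $L_{b,t}=L_{b,t-1}$ otherwise. Each $L_{b,t}$ is a nonnegative martingale. On $\cE\cap\{L_{b,T}\le\Lambda\}$, the secret $b$ was always active, so $L_{b,T}=d\P_b/d\P_0$. Define
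\[
S_t=\sum_bL_{b,t}^2,\qquad Z_t=\frac1M\sum_bL_{b,t}.
\]
Since $L\,\ind(L>\Lambda)\le L^2/\Lambda$,
\begin{equation}\label{eq:transfer}
\frac1M\sum_b\P_b(\cE)\ge\E_0[Z_T\ind_\cE]-\frac{\E_0S_T}{M\Lambda}\ge0.9-\E_0|Z_T-1|-\frac{\E_0S_T}{M\Lambda}.
\end{equation}

\paragraph{Bounding $S_T$.}
Write $P(\theta)^2=\sum_kq_ke^{2\pi\ii k\theta}$. Then $q_k\ge0$, $\sum_kq_k=1$ and $q_0=1/(2N)$. Let $J_t$ indicate that $v_t$ lies in the window and $n_{t-1}<n$. Given the past and $x_t$, the expectation of $S_t$ is at most
\[
S_{t-1}+\eps^2J_t\sum_{b\text{ active}}L_{b,t-1}^2P\Big(\frac{v_t-u_b}\omega\Big)^2\le S_{t-1}\Big(1+\frac{\eps^2J_t}N\Big)+X_t,
\]
where
\[
X_t=\sum_{k\ne0}q_k\Big|\sum_{b\text{ active}}L_{b,t-1}^2e^{2\pi\ii ku_b/\omega}\Big|.
\]
The term $X_t$ does not involve $v_t$, so it does not matter that the seller chooses the price after seeing $x_t$. By \eqref{eq:orth}, its expectation over $x_t$ is at most
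\[
\Lambda\sqrt{S_{t-1}}+\delta S_{t-1}\le2\delta S_{t-1}+\Lambda^2/\delta.
\]
Thus $Y_t=S_t\exp(-\frac{\eps^2}N\sum_{s\le t}J_s)$ satisfies $\E_0Y_t\le(1+2\delta)\E_0Y_{t-1}+\Lambda^2/\delta$. It follows that
\[
\E_0Y_T\le(1+2\delta)^T\big(M+T^4\sqrt M\big)\le3M.
\]
Since $\sum_tJ_t\le n$, \eqref{eq:budget} gives $\E_0S_T\le3Me^{m/64}\le3M^{9/8}$. So the last term of \eqref{eq:transfer} is at most $3M^{-1/8}$.

\paragraph{Bounding $Z_T$.}
By the definition of $P$ and Jensen's inequality,
\[
(Z_t-Z_{t-1})^2\le\frac1N\sum_{k=1}^N\Big|\frac1M\sum_{b\text{ active}}L_{b,t-1}e^{2\pi\ii ku_b/\omega}\Big|^2.
\]
As $Z_t$ is a martingale, \eqref{eq:orth} gives $\E_0Z_t^2\le(1+\delta^2)\E_0Z_{t-1}^2+\Lambda^2/M$. Hence
\[
\E_0(Z_T-1)^2\le(1+\delta^2)^T\big(1+TM^{-1/2}\big)-1=O(T^{-5}).
\]
For large $T$, \eqref{eq:transfer} therefore yields a $b$ with $\P_b(\cE)\ge0.8$.

\paragraph{Regret.}
For this $b$ and large $T$, $\E_bn_T\le n+0.2T\le T/2$. So the seller earns at most $(1+\eps/2)T/16$. Since $g_b(u_b)=\eps\chi(u_b)$, the comparator earns at least $(1+11\eps/12)T/16$. The regret is at least
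\[
\frac{\eps T}{40}\ge c\,T\min\big\{(m/T)^{1/3}\ell^{-1/6},(m\ell)^{-1/2}\big\}\ge c'\min\big\{d^{1/3}T^{2/3}\ell^{-1/6},\,T^{4/5}\ell^{-3/10}\big\}.
\]
This proves the theorem.\qed

\section{Proof of the Lower Bound for Polynomial Time: Theorem~\ref{thm:hard}}\label{app:hard}

Time is measured in bit operations, and an algorithm reads real inputs to the precision it requests. In the simulation below it suffices to compute sale probabilities to $n^2$ bits. The resulting error in total variation is $2^{-\Omega(n^2)}$, and we omit it.

\begin{lemma}[From pricing to testing]\label{lem:test}
Let $\omega,\lambda\in(0,1]$. Suppose that $\mathcal A$ has regret at most $\lambda\omega T/960$ on every benign environment of dimension $d$ and horizon $T$. Given i.i.d.\ samples $(x,\theta)$, with $x$ as in Assumption~\ref{as:ball} and $\theta\in\R/\Z$, one can distinguish the following cases with error at most $4^{-n}$, using $O(n/(\lambda\omega)^2)$ runs of $\mathcal A$.
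\begin{itemize}
\item Null: $\E[e^{2\pi\ii\theta}\mid x]=0$.
\item Planted: $\E[e^{2\pi\ii\theta}\mid x]=\lambda e^{2\pi\ii x^\top\beta/\omega}$, for some $\beta$ as in Assumption~\ref{as:ball} with $x^\top\beta\ge\frac14$ always.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi(v)=\min\{1,(8v-1)_+\}$. In each round, draw a fresh sample, show $x$ to $\mathcal A$, and simulate a customer with demand $D_g$, where
\[
g(v)=\frac\omega{30}\,\chi(v)\cos\big(2\pi(v/\omega-\theta)\big).
\]
This function is admissible, since its Lipschitz constant is at most $(8+2\pi)/30<\frac12$. The simulated environment is i.i.d., and its demand given $x$ is $D_{\bar g}$ with $\bar g=\E[g\mid x]$.

In the null case $\bar g=0$, so the expected revenue per round is at most $1/16$. In the planted case
\[
\bar g(v)=\frac{\lambda\omega}{30}\,\chi(v)\cos\big(2\pi(v-x^\top\beta)/\omega\big).
\]
The price $x^\top\beta$ is then optimal and earns $1/16+\lambda\omega/480$. The environment is benign, so $\mathcal A$ earns on average at least $1/16+\lambda\omega/960$ per round. Average the revenue per round over independent runs, and compare it with $1/16+\lambda\omega/1920$. Hoeffding's inequality gives the error bound.
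\end{proof}

\paragraph{Proof of (a).}
Given an LPN sample $(z,w)$, put
\[
x=\frac1{\sqrt2}\Big(1,\frac z{\sqrt n}\Big),\qquad\omega=\frac1n,\qquad\theta=\frac n4+\frac w2.
\]
Null samples satisfy the null condition of Lemma~\ref{lem:test}. For planted samples let $\beta=(\sqrt2/4,\ s/\sqrt{2n})$. Then $\|\beta\|^2\le5/8$ and $x^\top\beta=\frac14+z^\top s/(2n)$, so the planted condition holds with $\lambda=\frac12$.

If $\mathcal A$ had regret $\mathrm{poly}(d)\,T^{1-\delta}$, then with $d=n+1$ some $T=\mathrm{poly}(n)$ would make it at most $T/(1920n)$. The lemma would solve LPN in polynomial time.\qed

\paragraph{Proof of (b).}
Discard the CLWE samples with $\|z\|>\sqrt n$. This rule depends only on $z$, and it keeps each sample with probability at least $1/2$. Put $\zeta=z/\sqrt n$, so that $\|\zeta\|\le1$. A planted sample has $w=2n\,\zeta^\top s+\cN(0,1/8\pi)\bmod1$.

The secret has negative entries, whereas $\beta$ must be nonnegative. We handle this by guessing a coarse upper bound on each $|s_i|$. Fix a large integer $L$, and let
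\[
k_i=\lfloor|s_i|\sqrt n/L\rfloor,\qquad q_i=L(k_i+1)/\sqrt n.
\]
Then $q_i\ge|s_i|$, $\|q\|\le L+1$, and $\sum_ik_i\le\sum_ik_i^2\le n/L^2$. The number of nonnegative integer vectors with sum at most $n/L^2$ is at most $(e(L^2+1))^{n/L^2}$. We choose $L$, depending only on $c_0$, so that this is at most $2^{c_0n/4}$.

For each candidate vector $k$ and its associated $q$, run the test of Lemma~\ref{lem:test} with
\[
\gamma=\frac1{4(L+2)},\quad\omega=\frac\gamma{2n},\quad\lambda=e^{-\pi/4},\quad x=\frac{(1,\zeta_+,\zeta_-)}{\sqrt2},\quad\theta=w+\frac{\frac14+\gamma\,q^\top|\zeta|}\omega.
\]
Here $\zeta_+$, $\zeta_-$ and $|\zeta|$ are the coordinatewise positive part, negative part and absolute value. Answer ``planted'' if any test does.

For null samples, $\theta$ is uniform given $x$ for every candidate. By a union bound we err with probability at most $2^{-n}$. For planted samples and the correct candidate, let
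\[
\beta=\sqrt2\,\big(\tfrac14,\ \gamma(q+s),\ \gamma(q-s)\big).
\]
This vector is nonnegative, and $\|\beta\|^2=\frac18+4\gamma^2(\|q\|^2+1)\le\frac38$. Also
\[
x^\top\beta=\tfrac14+\gamma\,q^\top|\zeta|+\gamma\,s^\top\zeta\ge\tfrac14.
\]
Hence $\theta=x^\top\beta/\omega+\cN(0,1/8\pi)\bmod1$, and the planted condition holds with $\lambda=e^{-\pi/4}$.

Suppose that $\mathcal A$ runs in time $O((dT)^{p})$ with $p\ge1$. Take $d=2n+1$ and $T=\lfloor2^{c_0n/(4p)}\rfloor$. All the tests together take time $2^{c_0n/2}\,\mathrm{poly}(n)$. By Assumption~\ref{as:clwe}, the hypothesis of Lemma~\ref{lem:test} must fail for infinitely many $n$. For these $n$, some benign environment forces regret greater than $\lambda\omega T/960=\Omega(T/n)$. Since $n=\Theta(\log T)$, with constants depending on $p$ and $c_0$, the claim follows.\qed

\end{document}
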